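# Sharp-MAML Generalizes Where MAML Cannot: A Flatness Threshold for Meta Learning with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta learning (MAML) trains an initialization through a gradient step. Abbas et al. (2022) observed that a sharpness-aware version, Sharp-MAML, has better test accuracy. Their generalization bound grows with the number of parameters and does not show that MAML does worse. We prove that the advantage is real and determine how much flatness it takes. For ReLU networks of bounded depth and parameter norm, the Sharp-MAML training loss with radius $\alpha$ on $M$ tasks bounds the test loss, after a small random shift of the biases, up to $O((\alpha^2M)^{-1/3})$. This holds for every task distribution, width and input dimension. The threshold $\alpha\asymp M^{-1/2}$ is tight: if $\alpha^2M$ stays bounded, no learner can compete with the best $\alpha$-flat initialization. We also give a 2-way 1-shot problem in the plane on which overparameterized MAML, with any positive weight decay, does essentially no better than predicting zero, while the test loss of Sharp-MAML vanishes. The main tool is a contraction inequality for randomly placed thresholds.

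## 1 Introduction

A few-shot learner must solve a new task from a handful of examples. MAML (Finn et al., 2017) prepares for this by searching for an initialization that performs well after a gradient step on those examples. The search uses finitely many training tasks, so it can overfit to them.

Abbas et al. (2022) traced this overfitting to the *bilevel* structure of MAML. They found its landscape to be much rougher than that of *single-level* empirical risk minimization (ERM), and suggested that its sharp minimizers generalize poorly. Their remedy, Sharp-MAML, applies sharpness-aware minimization (SAM; Foret et al., 2021) to the MAML objective.

Their supporting theorem is a PAC-Bayes bound that becomes vacuous in overparameterized networks. An upper bound also cannot show that MAML is worse, or that flatness achieves anything that weight decay does not. For ERM, a bound on the weights already guarantees generalization at every width (Neyshabur et al., 2015; Golowich et al., 2018). This leaves the following question.

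> **Does bilevel learning need flatness in order to generalize, and if so, how much?**

We answer it for fully connected ReLU networks. The inner gradient depends on the *signs* of the preactivations, which we call gates. Arbitrarily small weights can set these gates, so MAML can memorize its training tasks at a norm that does not grow with their number. Flatness removes this capacity.

### 1.1 Our contributions

**(C1) A size-independent bound for Sharp-MAML.** We bound the test loss by the Sharp-MAML training loss plus $O((\alpha^2M)^{-1/3})$ (Theorem 1). There is no dependence on the width, input dimension or number of shots, and no margin or stability assumption. Perturbing the lower level gives a size-independent bound for any fixed number of inner steps (Theorem 2).

**(C2) The flatness threshold.** It is possible to compete with $\alpha$-flat initializations, uniformly over network sizes and task distributions, if and only if $\alpha^2M\to\infty$. Sharp-MAML attains this threshold (Corollary 1), and no learner improves on it (Theorem 3).

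**(C3) A separation from MAML.** On one fixed problem with two-dimensional inputs, every near-minimizer of overparameterized MAML with weight decay has test loss at least $0.49$. The zero predictor has loss $0.5$. On the same network, Sharp-MAML has test loss $O(M^{-1/4})$ (Theorem 4).

These results concern the training objectives. They make no claim about the cost of minimizing them, or about the single ascent step used in practice to approximate SAM.

### 1.2 Technical challenges

The MAML loss of a ReLU network is discontinuous in the initialization, so the Lipschitz contraction behind norm-based bounds does not apply. The PAC-Bayes argument for SAM tolerates discontinuities, but it puts noise on all $k$ parameters. To fit inside a ball of radius $\alpha$, this noise must have variance about $\alpha^2/k$ per coordinate, which brings $k$ into the bound.

We use only one random scalar per layer. Averaging over this noise does not simply turn each gate into a ramp, because the average does not commute with the later layers. We instead treat the noise as part of the sample. We prove that, inside a Rademacher average, a randomly placed threshold can be replaced by a heavy-tailed linear multiplier (Lemma 2). This inequality can then be applied throughout backpropagation.

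### 1.3 Related work

**Flatness and generalization.** Flatness alone does not imply generalization in single-level problems (Wen et al., 2023; Schliserman et al., 2025). Positive results include PAC-Bayes bounds (Foret et al., 2021), all-layer margins (Wei and Ma, 2020), and analyses of two-layer networks on structured data (Chen et al., 2023; Vardhan et al., 2026). These works do not treat predictors that contain a gradient step.

**Capacity of networks and their gradients.** Our layer-by-layer argument follows Bartlett and Mendelson (2002) and Neyshabur et al. (2015). The closest precedent for our negative results is Foster et al. (2018). They show that the gradient of a single ReLU has no dimension-free uniform convergence, and they recover it under a margin assumption on the data. We use the same obstruction, but need no such assumption to overcome it. The idea that randomness spreads out discontinuities also appears in algorithm configuration (Gupta and Roughgarden, 2017; Balcan et al., 2018).

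**Generalization of MAML.** Existing analyses use strong convexity (Fallah et al., 2021), stability with PAC-Bayes (Farid and Majumdar, 2021; Abbas et al., 2022), the kernel regime (Wang et al., 2020), or linear models (Huang et al., 2022). To our knowledge, neither a separation between Sharp-MAML and MAML nor a threshold for the radius was known.

## 2 Preliminaries and Motivations

### 2.1 Problem formulation of MAML

A network with $H\ge1$ hidden layers computes
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l\ \ (l\le H+1),\qquad h_l=[z_l]_+\ \ (l\le H),$$
and outputs $f(\theta;x)=z_{H+1}\in\mathbb R^q$. The vector $\theta$ collects all weights and biases, and $\|\cdot\|$ is the Euclidean norm. Gradients are computed by backpropagation, with the *gate* $\mathbf 1\{z>0\}$ as the derivative of $[z]_+$.

A task $T=(D,D')$ consists of $n$ support examples and $n'$ query examples. Let $\mathcal L(\theta;D)$ be the average of a loss $\ell(f(\theta;x),y)$ over $D$. The one-step MAML loss with step size $\beta>0$ is
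$$\varphi(\theta;T)=\mathcal L\big(\theta-\beta\nabla\mathcal L(\theta;D);D'\big).$$

**Generalization performance.** The training set $\mathcal D=(T_1,\dots,T_M)$ is drawn i.i.d. from a distribution $\mathcal P$. The training and test losses are
$$F(\theta;\mathcal D)=\frac1M\sum_{m=1}^M\varphi(\theta;T_m),\qquad F(\theta;\mathcal P)=\mathbb E_{T\sim\mathcal P}\,\varphi(\theta;T).$$
All our examples use $q=1$ and the squared loss $\ell(f,y)=\frac12(f-y)^2$.

### 2.2 MAML can memorize in every neighborhood of a single point

Call a task *2-way 1-shot* if it has two support examples, labeled $+1$ and $-1$, and one query example with label in $\{\pm1\}$. The following lemma is proved in Appendix A.

**Lemma 1 (Memorization at bounded norm).** *Let $H=2$, with hidden widths at least $2M$ and $2$. There is a point $\theta^\circ$ with $\|\theta^\circ\|^2=4/\beta$ such that every set $\mathcal D$ of $M$ 2-way 1-shot tasks with distinct support inputs satisfies*
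$$\liminf_{\theta\to\theta^\circ}F(\theta;\mathcal D)=0,\qquad \limsup_{\theta\to\theta^\circ}F(\theta;\mathcal D)\ge2 .$$

This cannot happen for ERM, whose loss is locally Lipschitz. The first limit shows that a norm bound does not prevent memorization. The second shows that these memorizing solutions are sharp at every radius.

### 2.3 Sharpness-aware minimization

The upper-level Sharp-MAML objective of Abbas et al. (2022) is
$$F^\alpha(\theta;\mathcal D)=\sup_{\|\epsilon\|\le\alpha}F(\theta+\epsilon;\mathcal D).$$
Here one perturbation is shared by all tasks. As a population benchmark we use
$$\Phi_\alpha(\theta)=\mathbb E_{T\sim\mathcal P}\sup_{\|\epsilon\|\le\alpha}\varphi(\theta+\epsilon;T).$$
A learner *competes with $\alpha$-flat initializations* if its expected test loss is at most $\inf_{\|\theta\|\le B}\Phi_\alpha(\theta)+o(1)$, for a given norm bound $B$.

## 3 Sharp-MAML with a Random Bias Shift

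### 3.1 Problem formulation

We address three questions.

**Q1.** Does a small value of $F^\alpha(\theta;\mathcal D)$ certify generalization in networks of arbitrary size?

**Q2.** How large must $\alpha$ be?

**Q3.** Can weight decay achieve the same effect?

### 3.2 Algorithm development

For a hidden neuron $j$, let $s_j$ be the norm of all parameters attached to it: its incoming weights, its bias and its outgoing weights. For $u\in[-1,1]^H$, let $\epsilon(\theta,u)$ be the perturbation that changes only the hidden biases, by
$$b_{l,j}\ \longmapsto\ b_{l,j}+\frac{\alpha\, s_j\,u_l}{2+2\|\theta\|}.\tag{1}$$
Each parameter is attached to at most two neurons. Thus $\sum_js_j^2\le2\|\theta\|^2$ and $\|\epsilon(\theta,u)\|\le\alpha$.

**Upper-level perturbation.** The learner minimizes $F^\alpha(\cdot;\mathcal D)$ with a norm constraint or weight decay, obtaining $\hat\theta$. It then draws $u$ uniformly and uses $\hat\theta+\epsilon(\hat\theta,u)$ as an ordinary MAML initialization. Its test loss is $\bar F(\hat\theta;\mathcal P)$, where
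$$\bar F(\theta;\cdot)=\mathbb E_u\,F(\theta+\epsilon(\theta,u);\cdot).$$

**Lower-level perturbation.** For $K$ inner steps, draw independent uniform $u^0,\dots,u^{K-1}$ and run
$$\theta^0=\theta,\qquad\theta^{t+1}=\theta^t-\beta\nabla\mathcal L\big(\theta^t+\epsilon(\theta,u^t);D\big).\tag{2}$$
Let $\bar F_K(\theta;\mathcal D)$ and $\bar F_K(\theta;\mathcal P)$ be the training and population averages of $\mathbb E_u\mathcal L(\theta^K;D')$. As in Sharp-MAML$_{\rm low}$, only the point at which the gradient is evaluated moves. Unlike in that method, the perturbation is random and is not an ascent step on the support loss.

## 4 Theoretical Analysis of Sharp-MAML

### 4.1 Generalization analysis

**Assumption 1 (Bounded inputs and smooth loss).** All inputs satisfy $\|x\|\le1$. For every $y$, we have $|\ell(0,y)|\le G$ and $\|\nabla\ell(0,y)\|\le G$, and $\nabla\ell(\cdot,y)$ is $G$-Lipschitz.

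This covers cross-entropy and the squared loss with bounded labels. Below, $C$ denotes a constant depending only on $H,q,B,\beta,G$, and on $K$ where it appears. It never depends on the widths, the input dimension, $n$, $n'$, $\alpha$, $M$ or $\mathcal P$. The proofs for this subsection are in Appendix B.

**Theorem 1.** *Under Assumption 1, let $0<\alpha\le1$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le B$ satisfies*
$$\bar F(\theta;\mathcal P)\ \le\ \sup_{\|\epsilon\|\le\alpha}F(\theta+\epsilon;\mathcal D)+\frac{C}{(\alpha^2M)^{1/3}}+C\sqrt{\frac{\ln(2/\delta)}M}.$$

Theorem 2 of Abbas et al. (2022) has the same training term. Its remainder contains a stability constant and a term of order $\sqrt{k\ln(1+\|\theta\|^2/\alpha^2)/(nM)}$, where $k$ is the number of parameters. Both disappear here. Their proof also bounds a randomly perturbed test loss, and then assumes that the perturbation does not lower the test loss. Under the analogous assumption for (1), Theorem 1 bounds $F(\theta;\mathcal P)$ itself.

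**Theorem 2.** *Under Assumption 1, let $K\ge1$ and $0<\alpha\le1$. With probability at least $1-\delta$,*
$$\sup_{\|\theta\|\le B}\big|\bar F_K(\theta;\mathcal P)-\bar F_K(\theta;\mathcal D)\big|\le C\big(\alpha^{K(K+3)/2}M\big)^{-\frac1{K+2}}+C\sqrt{\frac{\ln(2/\delta)}M}.$$

For one step, perturbing either level therefore gives the same rate. To compare with unperturbed initializations, we measure how much of the network lies near a kink:
$$\mu_\theta(\tau;T)=\frac1n\sum_{(x,y)\in D}\ \sum_{j\text{ hidden}}s_j^2\,\mathbf 1\{|z_j(x)|\le\tau s_j\}.$$

**Corollary 1.** *In the setting of Theorem 1, let $\hat\theta$ minimize $F^\alpha(\cdot;\mathcal D)$ over $\|\theta\|\le B$ to within $M^{-1/2}$. Then*
$$\mathbb E\,\bar F(\hat\theta;\mathcal P)\le\inf_{\|\theta\|\le B}\Phi_\alpha(\theta)+C(\alpha^2M)^{-1/3}.$$
*Moreover, every $\theta$ in this ball satisfies*
$$\Phi_\alpha(\theta)\le F(\theta;\mathcal P)+C\sqrt{\alpha+\mathbb E\,\mu_\theta(\sqrt\alpha;T)}.$$

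Adding zero neurons changes neither $F(\theta;\mathcal P)$ nor $\mu_\theta$. So if $\alpha\to0$ and $\alpha^2M\to\infty$, Sharp-MAML asymptotically matches every fixed initialization in the ball whose support preactivations are almost surely nonzero. This holds however much wider the trained network is.

### 4.2 Lower bound analysis

A *meta learner* is any randomized map from $M$ tasks to a predictor that takes a support set and a query input. The predictor need not be a network. The next theorem is proved in Appendix C.

**Theorem 3.** *Fix $H\ge1$ and $\beta\in(0,1)$, and use the squared loss. There are $B_0,C,\alpha_0>0$, depending only on $H$ and $\beta$, with the following property. For each $\alpha\in(0,\alpha_0]$ there is an architecture with $H$ hidden layers such that, for every $M$ and every meta learner, some task distribution gives*
$$\mathbb E[\text{test loss}]\ \ge\ \inf_{\|\theta\|\le B_0}\Phi_\alpha(\theta)+\frac{(1-\beta)^2}{8}\,e^{-C\alpha^2M}-C\alpha .$$

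**The flatness threshold.** In this setting, let $B\ge B_0$ and $\alpha=\alpha_M\in(0,1]$. If $\alpha^2M\to\infty$, Corollary 1 shows that Sharp-MAML competes with $\alpha$-flat initializations, uniformly over sizes and distributions. Otherwise $\alpha^2M$ is bounded along a subsequence. On that subsequence $\alpha\to0$, and Theorem 3 leaves a constant gap for every learner.

## 5 Separation Results

### 5.1 Problem setup

There are two classes $c\in\{\pm1\}$ in the plane. An input from class $c$ is $(\gamma c,\nu)$, where $\gamma\in(0,\frac12]$ is fixed and $\nu$ is an irrelevant coordinate, drawn independently and uniformly from $[0,\frac12]$.

A task draws a uniform sign $\pi$ and gives class $c$ the label $\pi c$. Its support set has one example from each class, and its query comes from a uniformly random class. Call this distribution $\mathcal P_\gamma$. We use any network with two hidden layers of widths at least $2M$ and $2$. The proofs for this section are in Appendix D.

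### 5.2 Sharp-MAML versus MAML

The objectives are discontinuous, so we work with near-minimizers.

**Theorem 4.** *For every $\beta>0$ there are $\gamma,C>0$ such that the following hold on $\mathcal P_\gamma$ for every $M$.*

*(a) Almost surely, for every $\lambda>0$, every $\hat\theta$ that minimizes $F(\theta;\mathcal D)+\lambda\|\theta\|^2$ to within $\lambda$ satisfies*
$$F(\hat\theta+\epsilon;\mathcal P_\gamma)\ge0.49\qquad\text{for all }\|\epsilon\|\le1 .$$

*(b) Let $\alpha=M^{-1/8}$ and $\lambda=\alpha^2$. With probability at least $1-\delta$, every $\hat\theta$ that minimizes $F^\alpha(\theta;\mathcal D)+\lambda\|\theta\|^2$ to within $\lambda$ satisfies*
$$\bar F(\hat\theta;\mathcal P_\gamma)\le CM^{-1/4}+C\sqrt{\ln(2/\delta)/M}.$$

Part (a) covers both MAML itself and MAML followed by the shift (1). The improvement therefore comes from the training objective. The proof also shows that, without weight decay, MAML has minimizing sequences with test loss at least $0.49$.

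### 5.3 Which parameters must be perturbed

The proof of Theorem 1 uses only an $H$-dimensional family of bias shifts. Flatness in all of the weights is not a substitute.

**Proposition 1.** *Let $H=1$ and $\beta\in(0,1)$. There are constants $B_0,\alpha_0,c>0$ and task distributions $\mathcal P_M$ such that, with probability tending to one, some $\theta$ with $\|\theta\|\le B_0$ satisfies*
$$\sup_{\|\epsilon\|\le\alpha_0,\ \epsilon\text{ zero on the biases}}F(\theta+\epsilon;\mathcal D)\le R^*-c,$$
*where $R^*$ is the smallest test loss of any predictor on $\mathcal P_M$.*

This is in the spirit of the experiments of Mueller et al. (2023), in which SAM remains effective when it perturbs only the shift and scale parameters of normalization layers.

## 6 Conclusions

Training through a gradient step gives ReLU networks a capacity to memorize that their norm does not control. Sharp-MAML controls it at every network size once $\alpha\gg M^{-1/2}$, and no learner can compete with initializations that are flat only at smaller radii. We do not know whether the exponent $1/3$ in Theorem 1 can be raised to $1/2$, or whether upper-level flatness alone suffices for several inner steps. Our constants grow quickly with the depth and the number of steps.

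## References

- Abbas, M., Xiao, Q., Chen, L., Chen, P.-Y., and Chen, T. Sharp-MAML: Sharpness-aware model-agnostic meta learning. *ICML*, 2022.
- Balcan, M.-F., Dick, T., and Vitercik, E. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- Chen, Z., Zhang, J., Kou, Y., Chen, X., Hsieh, C.-J., and Gu, Q. Why does sharpness-aware minimization generalize better than SGD? *NeurIPS*, 2023.
- Fallah, A., Mokhtari, A., and Ozdaglar, A. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. *NeurIPS*, 2021.
- Farid, A. and Majumdar, A. Generalization bounds for meta-learning via PAC-Bayes and uniform stability. *NeurIPS*, 2021.
- Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
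- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- Foster, D., Sekhari, A., and Sridharan, K. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- Huang, Y., Liang, Y., and Huang, L. Provable generalization of overparameterized meta-learning trained with SGD. arXiv:2206.09136, 2022.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Mueller, M., Vlaar, T., Rolnick, D., and Hein, M. Normalization layers are all that sharpness-aware minimization needs. *NeurIPS*, 2023.
- Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.
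- Schliserman, M., Vansover-Hager, S., and Koren, T. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.
- Vardhan, H., Taheri, H., and Mazumdar, A. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
- Wang, H., Sun, R., and Li, B. Global convergence and generalization bound of gradient-based meta-learning with deep neural nets. arXiv:2006.14606, 2020.
- Wei, C. and Ma, T. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. *ICLR*, 2020.
- Wen, K., Li, Z., and Ma, T. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

---

# Supplementary Material

We write $v_l$ for the backpropagated derivative of the loss with respect to $z_l$:
$$v_{H+1}=\nabla\ell(f,y),\qquad v_l=\mathbf 1\{z_l>0\}\odot W_{l+1}^\top v_{l+1}.$$
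The gradients with respect to $W_l$ and $b_l$ are $v_lh_{l-1}^\top$ and $v_l$.

## A Proof of Lemma 1

Let $A=\sqrt{2/\beta}$. Let $\theta^\circ$ be zero except that two neurons of the second hidden layer, called $+$ and $-$, have outgoing weights $A$ and $-A$.

Choose a unit vector $w$ on which the $2M$ support inputs have distinct projections $a_1<\dots<a_{2M}$. Choose $c_1<a_1<c_2<a_2<\dots<c_{2M}<a_{2M}$. The matrix $([a_i-c_r]_+)_{i,r}$ is triangular with positive diagonal. Hence functions of the form
$$p(x)=\sum_r\lambda_r[\langle w,x\rangle-c_r]_+$$
can take any prescribed values on the support inputs.

Choose $p_+$ to be positive at the support input labeled $+1$ in each task whose query label is $+1$, and negative at all other support inputs. Choose $p_-$ in the same way with both labels equal to $-1$.

Obtain $\theta_\tau$ from $\theta^\circ$ by giving the first layer the preactivations $\tau(\langle w,x\rangle-c_r)$, and giving neuron $\pm$ incoming weights equal to $\tau$ times the coefficients of $p_\pm$. Neuron $\pm$ then has preactivation $\tau^2p_\pm(x)$, so its gates do not depend on $\tau>0$.

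Fix a task with query label $y'$ and let $\tau\to0$. Then $\theta_\tau\to\theta^\circ$, and the outputs before adaptation tend to zero. Among the two neurons and two support points, exactly one gate is open: that of neuron $y'$ at the point labeled $y'$. The gradient of the support loss with respect to this neuron's bias tends to $-A/2$. The gradient for the output bias tends to zero because the support labels cancel. All other gradient entries are $O(\tau)$.

The adapted network therefore tends to the constant $y'A\cdot\beta A/2=y'$, and $F(\theta_\tau;\mathcal D)\to0$. Running the construction with all query labels reversed gives predictions tending to $-y'$ and loss tending to $2$. ∎

## B Generalization Analysis

All functions below are Borel, so their suprema over $\theta$ are universally measurable. The variables $\sigma_m$ are independent uniform signs, independent of everything else.

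### B.1 A contraction inequality for random thresholds

**Lemma 2.** *Let $Z\subset\mathbb R^M$ be nonempty and bounded, and let $u_1,\dots,u_M$ be independent and uniform on $[-1,1]$. For $a\in\mathbb R^M$ and $\alpha,\eta_1,\dots,\eta_M>0$, put $\xi_m=\mathbf 1\{|u_m|>\eta_m\}/(\alpha|u_m|)$. Then*
$$\mathbb E\sup_{z\in Z}\sum_m\sigma_ma_m\mathbf 1\{z_m+\alpha u_m>0\}\le\sum_m|a_m|\eta_m+\mathbb E\sup_{z\in Z}\sum_m\sigma_ma_m\xi_mz_m .$$

*Proof.* We replace the terms one at a time. Fix $m$, and assume $a_m\ge0$ by symmetry. Condition on the variables with all other indices. Let $A(z)$ be the sum of the other terms, whether or not they have been replaced. Define
$$J(\xi)=\mathbb E_{\sigma_m}\sup_z\,[A(z)+\sigma_ma_m\xi z_m].$$
This function is convex and even, hence nondecreasing on $[0,\infty)$, and $J(0)=\sup A$.

Fix $\tau>0$ and choose $z^\circ$ with $A(z^\circ)\ge\sup A-\tau$. Given $u_m$, put $\Delta=|z_m^\circ+\alpha u_m|$, which is almost surely positive. Let $I(z)$ indicate that $\mathbf 1\{z_m+\alpha u_m>0\}$ differs from its value at $z^\circ$. There is a sign $\varsigma$, independent of $z$, such that $I(z)=1$ implies $\varsigma(z_m-z_m^\circ)\ge\Delta$.

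Subtracting the value of the gate at $z^\circ$ does not change the average over $\sigma_m$. Thus
$$Q:=\mathbb E_{\sigma_m}\sup_z\big[A+\sigma_ma_m\mathbf 1\{z_m+\alpha u_m>0\}\big]=\tfrac12\sup[A+a_mI]+\tfrac12\sup[A-a_mI].$$
Let $S_\pm=\sup_z[A\pm a_m\varsigma(z_m-z^\circ_m)/\Delta]$. Evaluating at $z^\circ$ gives $S_\pm\ge\sup A-\tau$. Hence
$$\sup[A+a_mI]\le\max\{\sup A,S_+\}\le S_++\tau,\qquad \sup[A-a_mI]\le\sup A\le S_-+\tau .$$
We have $(S_++S_-)/2=J(1/\Delta)$, and trivially $Q\le J(0)+a_m$. Therefore
$$Q\le\tau+\min\{J(0)+a_m,\ J(1/\Delta)\}.$$

The right side is nonincreasing in $\Delta$. Also $\Pr(\Delta\le r)\le\min\{1,r/\alpha\}=\Pr(\alpha|u_m|\le r)$. So we may replace $\Delta$ by $\alpha|u_m|$ when bounding its expectation. Using the first entry of the minimum when $|u_m|\le\eta_m$ and the second otherwise, we get
$$\mathbb E\,Q\le\tau+a_m\eta_m+\mathbb E\,J(\xi_m).$$
Letting $\tau\to0$ completes the replacement of term $m$. ∎

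### B.2 Operations that preserve complexity

Let $u=(u^t_l)_{0\le t<K,\,1\le l\le H}$ be the array of noise variables, and let $u_{(1)},\dots,u_{(M)}$ be independent copies. For fixed tasks and a class $\mathcal G$ of real functions of $(T,u)$, define
$$R(\mathcal G,a)=\mathbb E_{\sigma,u}\sup_{g\in\mathcal G}\sum_m\sigma_ma_m\,g(T_m,u_{(m)}).$$
Put
$$p_t=\frac{t+2}{t+1},\qquad \kappa_t=\frac{t(t+3)}{2(t+2)}.$$
We say that $\mathcal G$ has *level $t$* if its members are bounded by $C$ and, for all tasks and all $a\in\mathbb R^M$,
$$R(\mathcal G,a)\le C\alpha^{-\kappa_t}\|a\|_{p_t}.$$
Since $\alpha\le1$, level $t$ implies level $t+1$. Subclasses inherit the level.

Write $X_g$ for the sum in the definition of $R$, and fix $g_0\in\mathcal G$. By symmetry of the signs,
$$\mathbb E\sup_g|X_g|\le\mathbb E|X_{g_0}|+2\,\mathbb E\sup_g(X_g-X_{g_0})\le C\|a\|_2+2R(\mathcal G,a).\tag{3}$$

**Lemma 3.** *The following rules hold.*

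1. *For a fixed vector-valued map $\psi$ with $\|\psi\|\le C$, the class $\{\langle w,\psi(T,u)\rangle:\|w\|\le C\}$ has level $0$.*
2. *The combinations $\sum_jc_jg_j$ of members of a level-$t$ class, with $\sum_j|c_j|\le C$, form a class of level $t$.*
3. *A bounded $C$-Lipschitz function of at most $C$ classes of level $t$ has level $t$. The function may depend on $(T,u)$. In particular, sums, products and ReLU preserve the level.*
4. *If $\mathcal G_1,\dots,\mathcal G_n$ have level $t$ with a common constant, so does $\{\frac1n\sum_ig_i:g_i\in\mathcal G_i\}$.*
5. *If $\mathcal Z$ has level $t$ and its members do not depend on $u^t_l$, then $\{\mathbf 1\{z+\alpha u_l^t>0\}:z\in\mathcal Z\}$ has level $t+1$.*

*Proof.* Rule 1 follows from Cauchy–Schwarz and $\mathbb E\|\sum_m\sigma_ma_m\psi_m\|\le C\|a\|_2$. Rule 2 follows from (3). Rule 4 follows from subadditivity of the supremum.

For Rule 3 we use the inequality of Maurer (2016). For a bounded set of arrays $(y_{mi})$ and $\Lambda$-Lipschitz functions $\Psi_m$ on Euclidean space, it states that
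$$\mathbb E\sup_y\sum_m\sigma_m\Psi_m(y_m)\le\sqrt2\,\Lambda\,\mathbb E\sup_y\sum_{m,i}\sigma_{mi}y_{mi},$$
with independent signs $\sigma_{mi}$. Apply it, conditionally on the noise, to the vectors $a_mg(T_m,u_{(m)})$ and the functions $y\mapsto a_m\Psi_m(y/a_m)$, omitting indices with $a_m=0$. The resulting bound is $\sqrt2\Lambda\sum_iR(\mathcal G_i,a)$.

For Rule 5, write $p=p_t$, $p'=2-1/p=p_{t+1}$ and $\Lambda=C\alpha^{-\kappa_t}$. Again omit indices with $a_m=0$. Condition on all noise other than the copies of $u^t_l$, and apply Lemma 2. The multipliers $\xi_m$ are independent of the conditioned noise, and
$$\mathbb E\,\xi_m^p\le\frac{\alpha^{-p}\eta_m^{1-p}}{p-1}.$$
Average over the conditioned noise, use the level of $\mathcal Z$ with weights $a_m\xi_m$, and apply Jensen's inequality. The complexity of the gate class is then at most
$$\sum_m|a_m|\eta_m+\frac{C\Lambda}{\alpha}\Big(\sum_m|a_m|^p\eta_m^{1-p}\Big)^{1/p}.$$
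Put $S=\sum_m|a_m|^{p'}$ and $Y=(\Lambda S/\alpha)^{1/p'}$, and choose $\eta_m=Y|a_m|^{p'-1}/S$. The first term equals $Y$. The second equals $C(\Lambda S/\alpha)Y^{1-p'}=CY$. Finally,
$$Y=(\Lambda/\alpha)^{1/p'}\|a\|_{p'}\qquad\text{and}\qquad(\kappa_t+1)/p'=\kappa_{t+1}.\qquad∎$$

### B.3 Proof of Theorems 1 and 2

Run (2), and define
$$g_\theta(T,u)=\mathcal L\big(\theta^K+\epsilon(\theta,u^K);D'\big).$$
For Theorem 2 take $u^K=0$. For Theorem 1 take $K=1$ and $u^1=u^0$, which gives $g_\theta=\varphi(\theta+\epsilon(\theta,u^0);T)$. We show that $\{g_\theta:\|\theta\|\le B\}$ has level $K$ in both cases.

A hidden neuron with $s_j=0$ receives no shift and has zero activation and zero backward signal. Its parameters stay zero, so we may delete it. Put $s_j=1$ for the output neurons. In each layer, $\sum_js_j^2\le\max\{B^2,q\}$.

A superscript $t$ refers to the pass at $\theta^t+\epsilon(\theta,u^t)$, and an argument $i$ to the $i$-th example of the task. The symbols $W_l,b_l,s_j$ always refer to $\theta$. Expanding the updates gives
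$$z^t_{l,j}(i)=\big(W_lh^t_{l-1}(i)\big)_j+b_{l,j}+\frac{\alpha s_ju^t_l}{2+2\|\theta\|}-\frac\beta n\sum_{r<t}\sum_{i'\in D}v^r_{l,j}(i')\Big(1+\big\langle h^r_{l-1}(i'),h^t_{l-1}(i)\big\rangle\Big),\tag{4}$$
with no noise term in the output layer. For hidden layers,
$$v^t_{l,j}(i)=\mathbf 1\{z^t_{l,j}(i)>0\}\Big[\big(W_{l+1}^\top v^t_{l+1}(i)\big)_j-\frac\beta n\sum_{r<t}\sum_{i'\in D}h^r_{l,j}(i')\big\langle v^r_{l+1}(i'),v^t_{l+1}(i)\big\rangle\Big].\tag{5}$$

For fixed $t,l,i$, consider the classes obtained by varying $\theta$ and $j$ in the normalized quantities $z^t_{l,j}(i)/s_j$, $h^t_{l,j}(i)/s_j$ and $v^t_{l,j}(i)/s_j$.

**Claim.** *The first two classes have level $t$ for $t\le K$. The third has level $t+1$ for $t<K$. The constants do not depend on $i$.*

We use induction in the order in which these quantities are computed.

*Forward pass.* Divide (4) by $s_j$. For $l=1$, the first term is covered by Rule 1. For $l>1$ it equals
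$$\sum_{j'}\frac{(W_l)_{jj'}\,s_{j'}}{s_j}\cdot\frac{h^t_{l-1,j'}(i)}{s_{j'}} .$$
Row $j$ of $W_l$ has norm at most $Cs_j$. By Cauchy–Schwarz the coefficients have absolute sum at most $C$, so Rule 2 applies. The bias and noise terms are covered by Rule 1.

For $l=1$, the inner product in (4) is a fixed bounded function of the task. For $l>1$, it is a combination of products of normalized activations with coefficients $s_{j'}^2$. It has level $t$ by Rules 3 and 2. The factors $v^r_{l,j}/s_j$ have level $r+1\le t$. Rules 3 and 4 now give level $t$ for $z^t_{l,j}/s_j$, and hence for $h^t_{l,j}/s_j$.

*Gates.* Let $t<K$, and put
$$\zeta=(2+2\|\theta\|)\,z^t_{l,j}(i)/s_j-\alpha u^t_l .$$
These functions form a class of level $t$. By (4), they depend only on the noise in earlier passes and in earlier layers of pass $t$. In particular, they do not depend on $u^t_l$. The gate equals $\mathbf 1\{\zeta+\alpha u^t_l>0\}$, so it has level $t+1$ by Rule 5.

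*Backward pass.* The coordinates of $v^t_{H+1}$ have level $t$ by Assumption 1 and Rule 3. Divide (5) by $s_j$. Column $j$ of $W_{l+1}$ has norm at most $s_j$. So the first term in brackets is a combination of normalized signals from layer $l+1$ whose coefficients have absolute sum at most $C$. Each inner product is a combination of products of such signals with coefficients $s_{j'}^2$. Rules 2–4 give level $t+1$ for the bracket, and Rule 3 gives the same level for its product with the gate.

The rules are nested a number of times bounded in terms of $H$ and $K$, so the constants have the stated dependence. This proves the claim.

By Rules 3 and 4, the class $\{g_\theta\}$ has level $K$. Let
$$\Omega=\sup_{\|\theta\|\le B}\Big|\mathbb E_{T,u}\,g_\theta-\frac1M\sum_m\mathbb E_u\,g_\theta(T_m,u)\Big| .$$
By Jensen's inequality, replacing $\mathbb E_ug_\theta(T_m,u)$ with $g_\theta(T_m,u_{(m)})$ can only increase $\mathbb E\,\Omega$. The pairs $(T_m,u_{(m)})$ are i.i.d. Symmetrization and (3), with $a_m=1/M$, therefore give
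$$\mathbb E\,\Omega\le C\alpha^{-\kappa_K}M^{1/p_K-1}=C\big(\alpha^{K(K+3)/2}M\big)^{-1/(K+2)}.\tag{6}$$

Changing one task changes $\Omega$ by at most $C/M$. McDiarmid's inequality gives $\Omega\le\mathbb E\,\Omega+C\sqrt{\ln(2/\delta)/M}$ with probability at least $1-\delta$. This proves Theorem 2. Theorem 1 follows as well, because $\|\epsilon(\theta,u)\|\le\alpha$ implies $\bar F(\theta;\mathcal D)\le F^\alpha(\theta;\mathcal D)$. ∎

### B.4 Proof of Corollary 1

**Lemma 4.** *Let $\|\theta\|\le B$ and $\|\epsilon\|\le\alpha\le1$, and fix a task $T$. For each support example, sum $s_j^2$ over the hidden neurons whose gate differs between $\theta$ and $\theta+\epsilon$. Let $\Gamma$ be the average of these sums. Then the predictions after one step from $\theta$ and from $\theta+\epsilon$ differ by at most $C(\alpha+\sqrt\Gamma)$. Moreover, for every $\tau>0$,*
$$\Gamma\le\mu_\theta(\tau;T)+C\alpha^2/\tau^2 .$$

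*Proof.* Operator norms are at most Frobenius norms. So, on any parameter ball of radius $C$, the vectors $z_l$ and $v_l$ are bounded and $z_l$ is Lipschitz in the parameters, with constants independent of the network size.

Fix a support example $i$. Write $\Gamma_i$ for its sum and $\Delta$ for the changes caused by $\epsilon$. At $\theta$ we have $|(W_{l+1}^\top v_{l+1})_j|\le Cs_j$. Separating the change in the gates from the change in $W_{l+1}^\top v_{l+1}$ gives
$$\|\Delta v_l\|\le C\big(\alpha+\|\Delta v_{l+1}\|+\sqrt{\Gamma_i}\big),\qquad\|\Delta v_{H+1}\|\le C\alpha .$$
The gradient on this example thus changes by at most $C(\alpha+\sqrt{\Gamma_i})$. Averaging over $i$ and using concavity, the adapted parameters differ by at most $C(\alpha+\sqrt\Gamma)$. Both lie in a ball of radius $C$, which gives the first statement.

A gate can change only if $|\Delta z_j|\ge|z_j|$. In that case, either $|z_j|\le\tau s_j$ or $s_j\le|\Delta z_j|/\tau$. Since $\sum_j|\Delta z_j|^2\le C\alpha^2$, the second statement follows. ∎

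For any fixed $\theta$ in the ball, (6) with $K=1$ gives
$$\mathbb E\,\bar F(\hat\theta;\mathcal P)\le\mathbb E\,F^\alpha(\theta;\mathcal D)+M^{-1/2}+C(\alpha^2M)^{-1/3}.$$
A supremum of averages is at most the average of the suprema, so $\mathbb E\,F^\alpha(\theta;\mathcal D)\le\Phi_\alpha(\theta)$. This proves the first inequality of the corollary. For the second, apply Lemma 4 with $\tau=\sqrt\alpha$. Then use the Lipschitz continuity of $\ell$ on bounded sets and Jensen's inequality. ∎

## C Proof of Theorem 3

**The tasks.** Let $d=\lfloor c_0/\alpha^2\rfloor$, where $c_0>0$ is chosen below and $\alpha_0\le1$ is small enough that $d\ge4$. For $\omega\in\{\pm1\}^d$, define $\mathcal P_\omega$ as follows.

A task draws a uniform index $J\in\{1,\dots,d\}$ and a uniform sign $\pi$. It has one support example and one query example, both with input $e_J\in\mathbb R^d$. Their labels $y,y'\in\{\pm1\}$ are conditionally i.i.d., with mean $\pi$ if $\omega_J=1$ and mean $\sqrt\beta\,\pi$ if $\omega_J=-1$. In both cases $y$ is uniform, and
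$$\mathbb E[y'\mid J,y]=\begin{cases}y,&\omega_J=1,\\ \beta y,&\omega_J=-1.\end{cases}\tag{7}$$
Let $R^*_\omega$ be the loss of this optimal predictor.

**A flat, nearly optimal initialization.** Let $w=\omega/\sqrt d$, and choose $A>0$ with $2\beta A^2=1-\beta$. The last hidden layer has two neurons with identical incoming parameters and outgoing weights $\pm A$. The output bias is zero.

- If $H=1$, both neurons have weight $w$ and bias zero.
- If $H\ge2$, each earlier layer has one neuron, with $h_1=[1+\langle w,x\rangle]_+$ and $h_l=[h_{l-1}]_+$. The last two neurons have preactivation $h_{H-1}-1$.

Call this initialization $\theta_\omega$. Its norm is at most a constant $B_0$. On input $e_J$, the last two neurons have preactivation $z=\omega_J/\sqrt d$, the vector feeding them has squared norm $1+O(|z|)$, and the output is zero. Their backward signals cancel, so the earlier layers are not updated.

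If $z<0$, only the output bias moves, and the adapted prediction is $\beta y$. If $z>0$, the two preactivations become $\pm2\beta Ay+O(z)$ and the outgoing weights become $\pm A+O(z)$. The adapted prediction is then
$$\beta y+A[2\beta Ay]_+-A[-2\beta Ay]_++O(z)=y+O(z).\tag{8}$$

Every hidden preactivation on the support has absolute value at least $d^{-1/2}\ge\alpha/\sqrt{c_0}$. A perturbation of norm $\alpha$ changes it by at most $C\alpha$, with $C$ independent of $d$. Choose $c_0$ small enough that no support gate can change. By Lemma 4 with $\Gamma=0$, and since $d^{-1/2}=O(\alpha)$, every perturbed prediction is within $C\alpha$ of (7). Hence
$$\Phi_\alpha(\theta_\omega)\le R^*_\omega+C\alpha.\tag{9}$$

**No learner can match it.** Draw $\omega$ uniformly. The index $J$ of the test task is absent from the training set with probability
$$(1-1/d)^M\ge e^{-2M/d}\ge e^{-C\alpha^2M}.$$
On this event, $\omega_J$ is uniform and independent of everything the learner sees, including $y$. The excess loss of a prediction is half its squared distance from (7). Its conditional expectation is therefore at least $\frac12\big(\frac{1-\beta}2\big)^2$. So for some $\omega$, the expected test loss is at least
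$$R_\omega^*+\frac{(1-\beta)^2}8e^{-C\alpha^2M}.$$
Combining this with (9) proves the theorem. ∎

## D Proofs of the Separation Results

### D.1 Proof of Theorem 4

**(a)** The support inputs are almost surely distinct. By Lemma 1, the infimum of the regularized objective is at most $4\lambda/\beta$. Since $F\ge0$, every near-minimizer has $\|\hat\theta\|^2\le4/\beta+1$.

For $\|\epsilon\|\le1$, the parameters after one step from $\hat\theta+\epsilon$ therefore have norm bounded in terms of $\beta$ alone. The adapted network is then $\Lambda$-Lipschitz in its input, for some $\Lambda\ge1$ that depends only on $\beta$. Choose $\gamma=1/(100\Lambda)$.

Condition on the support set of a test task and on the irrelevant coordinate of its query. The two possible queries are equally likely, have opposite labels, and lie at distance $2\gamma$. Their prediction errors $e_+$ and $e_-$ thus satisfy $|e_+-e_-|\ge2-2\gamma\Lambda$. The conditional test loss is
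$$\tfrac14(e_+^2+e_-^2)\ge\tfrac18(e_+-e_-)^2\ge\tfrac12(0.99)^2>0.49 .$$

**(b)** We first build an initialization $\theta^*$ that solves every task. Its first hidden layer computes $h_1(x)=([x_1/\gamma]_+,[-x_1/\gamma]_+)$, the indicator vector of the class. Its second hidden layer has two neurons with zero incoming weights, bias $\sqrt\beta$, and outgoing weights $\pm\beta^{-1/2}$. All other parameters are zero. The norm of $\theta^*$ depends only on $\beta$.

The initial output is zero, and no backward signal reaches the first layer. The two support labels cancel in the gradients of the remaining biases and of the output weights. So only the incoming weights of the two second-layer neurons move. They become
$$\pm\frac{\sqrt\beta}2\sum_{(x,y)\in D}y\,h_1(x).$$
At a query with label $y'$, the two preactivations are $\sqrt\beta(1\pm y'/2)>0$, and the output is exactly $y'$.

On the support, every neuron with $s_j>0$ has $|z_j|/s_j$ bounded below by a positive constant. So $\mu_{\theta^*}(\tau;T)=0$ for a constant $\tau>0$. Lemma 4 then gives $F^\alpha(\theta^*;\mathcal D)\le C\alpha^2$ at every width.

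Since $\lambda=\alpha^2$, every near-minimizer satisfies
$$F^\alpha(\hat\theta;\mathcal D)+\alpha^2\|\hat\theta\|^2\le C\alpha^2.$$
Its norm is thus at most a constant $B$, and its sharpness-aware training loss is at most $C\alpha^2$. Theorem 1 completes the proof, because $\alpha^2=(\alpha^2M)^{-1/3}=M^{-1/4}$. ∎

### D.2 Proof of Proposition 1

Use the distribution of Appendix C with $d=M^3$ and $\omega=(-1,\dots,-1)$. Then $R^*=(1-\beta^2)/2$ and $\Pr(y\ne y')=(1-\beta)/2$. With probability tending to one, the training indices $J_m$ are distinct. On this event, take the network of Appendix C with $H=1$ and the unit vector
$$w=M^{-1/2}\sum_my_my_m'\,e_{J_m}.$$
By the computation leading to (8), its loss on task $m$ is $O(1/M)$ if $y_m=y'_m$, and $(1+\beta)^2/2$ otherwise. Its training loss therefore converges in probability to
$$\frac{(1-\beta)(1+\beta)^2}4=R^*-\frac{(1-\beta)(1-\beta^2)}4 .$$

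A perturbation that is zero on the biases can change a support gate of task $m$ only by changing a weight on coordinate $J_m$ by at least $M^{-1/2}$. If its norm is at most $\alpha_0\le1$, this happens for at most $\alpha_0^2M$ tasks, each of which has bounded loss. On the other tasks, Lemma 4 shows that the loss changes by at most $C\alpha_0$. The training loss thus rises by at most $C\alpha_0$. A sufficiently small constant $\alpha_0$ gives the claim. ∎
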